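# The accuracy of the multiplier bootstrap for suprema of Hölder continuous processes, with applications to functional data

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62F40, 60F17, 62E20

**Keywords:** Edgeworth expansion; Multiplier bootstrap; Familywise error rate; Functional data; Switching lemma

## Abstract

In regression on curves or images, the multiplier bootstrap with random signs is used to calibrate the supremum of a field of test statistics. We study how fast its familywise error rate approaches the nominal level. The error processes are independent but need not be identically distributed, symmetric or stationary. We assume that their Hölder norms of order $\alpha$ have all moments, that they are mean-square Hölder of every order below some $H>\alpha$, and that their covariances dominate a Matérn covariance of order $H$. We also assume Cramér's condition at single points and design leverages of order $1/n$, up to logarithms. For the two-sided unstudentized test, the error in level is then $O(n^{-\gamma+\delta})$ for every $\delta>0$, uniformly in the set of voxels, where $\gamma=\min\{1,H/(2H-2\alpha)\}>1/2$. When $H<1$ and $\alpha<H/2$, we construct a fixed error law for which this exponent is attained. For $H<1$, therefore, $\alpha=H/2$ is exactly the path smoothness that guarantees an error of order nearly $1/n$ in this class.

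## 1. Introduction

An imaging study may record hundreds of thousands of voxels on a few dozen subjects. A linear model is fitted at each voxel, and one threshold must be chosen so that the chance of any false finding is close to a prescribed level. Zhu et al. [1] proposed to find this threshold by multiplying each subject's residual image by a random sign. Chang and Ogden [2] proved that the unstudentized form of this procedure is asymptotically valid when the errors have Hölder continuous paths. Kosorok [3] gave a related theorem under a manageability condition.

These limit theorems do not say how accurate the threshold is, or what is gained from smoother images. For a single voxel, two-sided tests typically err by $O(1/n)$, because the skewness terms of order $n^{-1/2}$ cancel [4]. The rate $1/n$ is also known in the central limit theorem for Hilbert norms [5]. The supremum norm behaves differently. For random walks, for example, boundary crossing probabilities contain an overshoot term of order $n^{-1/2}$ that is present even without skewness [6].

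For maxima with unrestricted covariance, Chernozhukov, Chetverikov, Kato and Koike obtained the rate $n^{-1/4}$ [7] and recently the sharp Gaussian approximation rate $n^{-1/2}$ [8], both up to logarithms. Lopes, Lin and Müller [9] reached nearly $n^{-1/2}$ under variance decay.

The closest earlier work to ours is that of Koike [10], who proved Edgeworth and coverage expansions for high-dimensional maxima with remainder nearly $1/n$. See [11,12] for further expansions for maxima. Koike assumes Stein kernels for the data and the multipliers, which excludes random signs. His remainder also contains a negative power of the smallest eigenvalue of the covariance matrix. For a continuous process, that eigenvalue tends to zero as the grid is refined.

We show that the Hölder condition of [2], together with conditions on the covariance and the marginal laws, takes the bootstrap beyond $n^{-1/2}$ at any resolution. If $\alpha$ is the smoothness of the paths and $H$ is the smoothness in mean square, the two-sided test errs by at most $n^{-\gamma+o(1)}$, where

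$$\gamma=\min\Big\{1,\ \frac{H}{2(H-\alpha)}\Big\}.\tag{1}$$

The full conditions are given in Theorem 3. The exponent rises from $1/2$ to $1$ as $\alpha$ goes from $0$ to $H/2$. Theorem 4 shows that for $H<1$ each intermediate exponent is attained, by a test that rejects too often. We know of no earlier result that identifies these exponents.

The proof has two main steps. First, we bound all derivatives of Gaussian non-crossing probabilities, scale by scale. For this we transfer to Gaussian space the random restriction method for Fourier coefficients of Boolean circuits [13–16]. Derivative bounds for rectangles go back to [17], and differentiability of crossing probabilities of diffusions is studied in [18]. Our bounds are then used in a Bergström expansion [19], with an interpolation similar to the randomized Lindeberg method of [20].

Second, we remove an auxiliary smoothing by linearizing the supremum at its maximizer. This is why Cramér's condition is needed only at single points. The passage from an expansion to the level of the test follows the classical scheme in [4].

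Section 2 describes the model and the procedure, and Section 3 collects notation and known results. Section 4 states an expansion for sums of independent vectors. Section 5 gives the results for functional data. All proofs are in the Appendix.

## 2. Framework and bootstrap method

Let $T=[0,1]^g$ and consider the model

$$y(t)=X\beta(t)+\epsilon(t),\qquad t\in T.$$

Here $X$ is a nonrandom $n\times k$ matrix of full rank, $k$ is fixed, and $\beta$ is continuous. The errors $\epsilon_1,\dots,\epsilon_n$ are independent continuous processes with mean zero, whose laws may depend on $i$ and $n$. We test $\beta_k(t)=0$ for $t$ in a nonempty set $V\subset T$. This set may be a grid of voxels depending on $n$, or all of $T$.

Let $\Pi$ be the orthogonal projection on the first $k-1$ columns of $X$. Apply $I-\Pi$ to the last column and normalize the result to a unit vector $b$. Put $\tilde r(t)=(I-\Pi)y(t)$, and let $c_1,\dots,c_n$ be independent uniform signs, independent of the data. Define

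$$S_n(t)=\sum_{i=1}^n b_iy_i(t),\qquad S_n^*(t)=\sum_{i=1}^n c_ib_i\tilde r_i(t).$$

Up to a common factor, these are the least squares estimator of $\beta_k(t)$ and its bootstrap version in [2]. At level $\alpha_0$ the procedure is as follows.

- **(B1)** Compute $F_n=\sup_{t\in V}|S_n(t)|$.
- **(B2)** Compute the $(1-\alpha_0)$-quantile $\hat u$ of $F_n^*=\sup_{t\in V}|S_n^*(t)|$, given the data.
- **(B3)** Reject $\beta_k(t)=0$ at each $t\in V$ with $|S_n(t)|>\hat u$.

The one-sided procedure omits the absolute values. The familywise error rate (FWER) is the probability of rejecting at least one true hypothesis. Under the complete null hypothesis, that $\beta_k=0$ on $V$, it equals $P(F_n>\hat u)$.

## 3. Preliminaries

All objects may depend on $n$, and all estimates are uniform in the indices that appear. For a nonrandom $y>0$, we write $\xi\prec y$ or $\xi=O_\prec(y)$ if $\|\xi\|_q\le n^{o(1)}y$ for every fixed $q<\infty$. In particular, $1\prec y$ means $y\ge n^{-o(1)}$. The relation is preserved by products and by maxima over polynomially many indices.

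A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. If $\xi\prec y$, then $|\xi|\le n^{o(1)}y$ w.o.p. In statements said to hold w.o.p., $O_\prec$ refers to such a bound on the event in question. Rosenthal's inequality gives, for independent mean zero variables $\xi_1,\dots,\xi_n\prec y$,

$$\sum_i\xi_i\prec\Big(\sum_iE\xi_i^2\Big)^{1/2}+y.\tag{2}$$

We use the following iterated form of Håstad's switching lemma; see [13,14] and [21, Section 4.5].

**Theorem 1** (Switching lemma). *Let $\chi:\{\pm1\}^N\to\{0,1\}$ be computed by an AND/OR circuit of depth $d\ge2$, size $S$ and bottom fan-in $w$, and let $0<\varepsilon\le1/2$. Independently leave each variable free with probability $\pi=(Cw)^{-1}\{C\log(S/\varepsilon)\}^{2-d}$, where $C$ is an absolute constant, and otherwise fix it at a uniform sign. With probability at least $1-\varepsilon$, the restricted function has a decision tree of depth at most $\log_2(2/\varepsilon)$.*

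Three other standard tools are needed.

*Nazarov's inequality* [22]. If $G_1,\dots,G_p$ are jointly Gaussian with variances at least $\sigma^2$, then the distribution function of $\max_v(G_v-y_v)$ is Lipschitz with constant $(2+\sqrt{2\log p})/\sigma$, for any $y_1,\dots,y_p$.

*Esseen's inequality* [23]. Let $F$ be a distribution function. Let $F_1$ be the distribution function of a signed measure of mass one with bounded density. Then, with hats denoting Fourier–Stieltjes transforms,

$$\sup|F-F_1|\le C\int_{-A}^{A}\frac{|\hat F(\tau)-\hat F_1(\tau)|}{|\tau|}\,d\tau+\frac CA\sup|F_1'|\qquad(A>0).$$

*Wavelets* [24,25]. Given $H>0$, there is an orthonormal basis $\{\psi_\lambda\}$ of $L^2(T)$, arranged in levels $j=j(\lambda)\ge j_0\ge0$, with the following properties.

- **(W1)** Level $j$ has $O(2^{jg})$ functions, and each point lies in $O(1)$ of their supports. They are bounded by $C2^{jg/2}$ and have Lipschitz constant $C2^{j(g/2+1)}$. The span of level $j_0$ contains the constants.
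- **(W2)** $|\langle f,\psi_\lambda\rangle|\le C_a2^{-j(a+g/2)}\|f\|_{C^a}$ for $0<a\le H$.
- **(W3)** A finite sum $\sum_\lambda x_\lambda2^{-j(H+g/2)}\psi_\lambda$ has an extension to $\mathbb R^g$ whose $L^2$-Sobolev norm of order $H+g/2$ is at most $C|x|$.

Here $|\cdot|$ is the Euclidean norm and $C^a$ is the Hölder space, which involves derivatives when $a>1$. The *Matérn field* $\zeta_H$ is the centered stationary Gaussian field with spectral density $(1+|\omega|^2)^{-H-g/2}$.

## 4. Main expansion result

We work with independent mean zero vectors $(Z_i,\ell_i)\in\mathbb R^N\times\mathbb R$, $i\le n$, and put $U=\sum_iZ_i$ and $L=\sum_i\ell_i$. In the application, $U$ holds the wavelet coefficients of $S_n$, and $L$ is the relative fluctuation of the bootstrap threshold. Let

$$K=\{x\in\mathbb R^N:\langle a_v,x\rangle\le y_v,\ v=1,\dots,p\},\qquad y_v\ge0,\qquad N,p\le n^C.$$

Let $\Sigma_1,\dots,\Sigma_n$ be positive semidefinite matrices with sum $\Sigma$. They need not be the covariances of the $Z_i$. For $G\sim N(0,\Sigma)$, set

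$$\Phi(x,l)=P(x+G\in e^lK),$$

and write $\nabla$ for differentiation in $x$. Finally, fix $\delta_0>0$, take numbers

$$n^{-1/2+\delta_0}\le\sigma_\lambda\le1\quad(\lambda=1,\dots,N),\qquad n^{-1}\le e_n\le n^{-1/2},$$

and for an interval $I\subset\{1,\dots,n\}$ put $\sigma_\lambda(I)=\{(1+|I|\sigma_\lambda^2)/n\}^{1/2}$.

**Theorem 2** (Main expansion). *Suppose that $1\prec\Phi(0,0)$ and that the following conditions hold.*

**(A)** *Each $a_v$ has $n^{o(1)}$ nonzero entries, $a_{v\lambda}\prec\min(1,ne_n\sigma_\lambda)$, and $1\prec\sum_\lambda a_{v\lambda}^2\sigma_\lambda^2$.*

**(B)** *$Z_{i\lambda}\prec n^{-1/2}$, $\ \ell_i\prec e_n$, $\ \|\ell_i\|_2\prec1/n$, and $(\Sigma_i)_{\lambda\lambda}\prec\sigma_\lambda^2/n$.*

**(C)** *For each rational $\delta\in(0,1)$, uniformly over intervals with $|I|\ge n^\delta$,*

$$\sum_{i\in I}\Sigma_i\succeq n^{-o(1)}\frac{|I|}{n}\operatorname{diag}(\sigma_\lambda^2),\qquad\sum_{i\in I}(\operatorname{Cov}Z_i-\Sigma_i)_{\lambda\mu}\prec n^{-1/2}\sigma_\lambda(I).$$

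**(D)** *For each rational $\delta\in(0,1)$ and $m=\lceil n^\delta\rceil$, the characteristic function of $\sum_{i\le m}\langle a_v,Z_i\rangle$ is negligible on $\sqrt n\,m^{-1/4}\le|\tau|\le\sqrt n/e_n$.*

*Then $P(U\in e^LK)=\mathcal E+O_\prec(e_n)$, where*

$$\mathcal E=\Phi+\tfrac12\langle\operatorname{Cov}U-\Sigma,\nabla^2\Phi\rangle+\langle\operatorname{Cov}(U,L),\nabla\partial_l\Phi\rangle+\tfrac16\sum_i\langle EZ_i^{\otimes3},\nabla^3\Phi\rangle$$

*and $\Phi$ and its derivatives are evaluated at $(0,0)$.*

**Remark 1.** The variances $\sigma_\lambda^2$ may be almost as small as $1/n$, the squared size of one summand. The facets of $K$ may be arbitrarily close to parallel, and (D) involves one facet at a time. Since (C) allows $\operatorname{Cov}U$ to be singular, the theorem also applies conditionally to the bootstrap sum.

## 5. Main results for application to functional data

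Fix $0<\alpha<H$ and define $\gamma$ by (1). The constants in the following conditions do not depend on $i$ or $n$.

**(I1)** The diagonal entries of $X(X^TX)^{-1}X^T$ are at most $C(\log n)^C/n$.

**(I2)** $E\|\epsilon_i\|_{C^\alpha}^q\le C_q$ for every $q<\infty$.

**(I3)** For every $H'<H$, the map $t\mapsto\epsilon_i(t)\in L^2(P)$ has $C^{H'}$ norm at most $C_{H'}$.

**(I4)** For some $c>0$ and all finite collections of points $t_j\in T$ and real numbers $x_j$,

$$\operatorname{Var}\sum_jx_j\epsilon_i(t_j)\ge c\operatorname{Var}\sum_jx_j\zeta_H(t_j).$$

**(I5)** For some $c>0$, $\ |E\exp\{\mathrm i\tau\epsilon_i(t)\}|\le1-c$ for all $t\in T$ and $|\tau|\ge1$.

**Theorem 3.** *Assume (I1)–(I5) and let $\delta>0$. The following bounds hold uniformly in $V$ and in $\alpha_0$ ranging over a compact subset of $(0,1/2)$.*

*(i) For the two-sided procedure, under the complete null hypothesis,*

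$$|P(F_n>\hat u)-\alpha_0|\le C_\delta n^{-\gamma+\delta}.$$

*For arbitrary $\beta$, its FWER is at most $\alpha_0+C_\delta n^{-\gamma+\delta}$.*

*(ii) If the errors are identically distributed, both statements hold for the one-sided procedure with $n^{-\gamma}$ replaced by $n^{-\gamma}+|\sum_ib_i^3|$.*

**Theorem 4.** *Let $0<H<1$, $0<\alpha<H/2$ and $0<\alpha_0<1/2$. Let $X$ be a column of ones and $V=T$. There is an error law, not depending on $i$ or $n$ and satisfying (I2)–(I5), with the following property. Under the complete null hypothesis, for every $\delta>0$, the two-sided procedure has*

$$P(F_n>\hat u)\ge\alpha_0+n^{-\gamma-\delta}\qquad\text{for infinitely many }n.$$

**Remark 2.** For $\alpha\le1$, condition (I2) is the Hölder condition of [2] with higher moments. Conditions (I3) and (I4) say that $H$ is the exact order of smoothness in mean square. Adding an independent process preserves (I4) and (I5). No condition on the resolution is needed. In (ii), $\sum_ib_i^3=0$ for the comparison of two groups of equal size.

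**Remark 3.** The skewed field $e^{\zeta_H}-Ee^{\zeta_H}$ satisfies (I2)–(I5) for all $\alpha<H$; here (I4) follows from the Schur product theorem. Its exponent is therefore $\gamma=1$.

A gap between $\alpha$ and $H$ arises when images contain isolated sharp features. An example is the non-Gaussian Matérn field $(1-\Delta)^{-(H+g/2)/2}\dot M$ (see [26]), where $\dot M$ is compensated Poisson noise and $H>g/2$. Its paths have cusps of order $H-g/2$, and Theorem 3 gives the exponent $\min(1,H/g)$.

**Remark 4.** Suppose that only $B$ resamples are drawn and $j=\alpha_0(B+1)$ is an integer. Reject when fewer than $j$ resampled suprema reach the observed statistic. This test has the same rejection probability as (B1)–(B3) run at an independent $\mathrm{Beta}(j,B+1-j)$ level. That level has mean $\alpha_0$ and leaves a fixed neighborhood of $\alpha_0$ with probability at most $2e^{-cB}$. Hence Theorem 3 remains true for $B\ge C\log n$ with $C$ large.

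## 6. Discussion

The exponent (1) has a simple interpretation. Over a distance $\omega$, the sum $S_n$ fluctuates by about $\omega^H$, while one subject can contribute as much as $n^{-1/2}\omega^\alpha$. The two are equal when $\omega^H=n^{-H/(2H-2\alpha)}$. Below that scale the sum need not look Gaussian, and random signs need not reproduce its local peaks. The resulting error affects maxima and minima in the same direction, so a two-sided test does not cancel it.

Several questions remain. We have not treated voxelwise studentization or errors with finitely many moments. Conditions (I3) and (I4) together exclude infinitely smooth fields. The lower bound is proved only for $H<1$ and $\alpha<H/2$, and we have not tried to replace $n^\delta$ by a power of $\log n$.

## Appendix

### A.1. Proof of Theorem 2

Lemmas 1 and 2 bound derivatives of Gaussian probabilities. Lemma 3 proves the expansion after a small Gaussian vector has been added to $U$. Lemma 4 controls near ties between facets, which lets us remove that vector. Throughout, $\xi\sim N(0,I_N)$ is independent of everything else, and $d\xi$ denotes the coordinatewise product of $d$ and $\xi$.

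For a tuple $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_r)$, write $|\boldsymbol\lambda|=r$, $d^{\boldsymbol\lambda}=\prod_jd_{\lambda_j}$ and $\partial_{\boldsymbol\lambda}=\prod_j\partial_{\lambda_j}$.

Call $E\subset\mathbb R^N$ *local* if its indicator is computed by an AND/OR circuit of bounded depth and polynomial size whose inputs are indicators of Borel sets, each depending on $n^{o(1)}$ coordinates. Complements, pairwise intersections, translates and coordinatewise rescalings of local sets are local. By (A), $K$ is local.

**Lemma 1.** *Let $E$ be local, $d\in(0,\infty)^N$ and $f(x)=P(x+d\xi\in E)$. For each fixed $r\ge1$,*

$$\sum_{|\boldsymbol\lambda|=r}d^{\boldsymbol\lambda}|\partial_{\boldsymbol\lambda}f(x)|\prec f(x)+n^{-1}.$$

**Proof.** Let $h_j$ be the $j$th Hermite polynomial and $r_\mu$ the multiplicity of $\mu$ in $\boldsymbol\lambda$. Then

$$d^{\boldsymbol\lambda}\partial_{\boldsymbol\lambda}f(x)=E\Big[1_E(x+d\xi)\prod_\mu h_{r_\mu}(\xi_\mu)\Big],\tag{3}$$

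so we may take $x=0$ and $d_\lambda=1$.

Let $\xi^+,\xi^-$ be independent copies of $\xi$. For $u\in\{\pm1\}^N$ put $\xi^u=(\xi_\mu^{u_\mu})_\mu$ and $\chi(u)=1_E(\xi^u)$. For uniform $u$, let $\hat\chi(S)=E_u[\chi(u)\prod_{\mu\in S}u_\mu]$.

Fix $\xi^\pm$. Each input of the circuit is then a function of $w=n^{o(1)}$ signs. Writing the inputs in disjunctive normal form gives a circuit for $\chi$ of bounded depth, bottom fan-in $w$ and size $2^wn^{O(1)}$. Apply Theorem 1 with $\varepsilon=n^{-1}N^{-r}$. Then $1/\pi\prec1$, and the depth bound is $D=O(\log n)$.

A decision tree of depth $D$ is a sum of indicators of disjoint subcubes of codimension at most $D$. The absolute values of its Fourier coefficients of degree $j$ therefore sum to at most $D^j$ times its mean. Also, the coefficient of the restricted function at $S$ has expectation $\pi^{|S|}\hat\chi(S)$. Hence, for $j\le r$,

$$\sum_{|S|=j}|\hat\chi(S)|\le\pi^{-j}(D^jE_u\chi+N^j\varepsilon)\le n^{o(1)}(E_u\chi+n^{-1}).\tag{4}$$

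Now let $\xi^\pm$ vary. The vectors $\xi^u$ and $\xi^{-u}$ are independent and standard Gaussian, and

$$u_\mu\{h_j(\xi_\mu^+)-h_j(\xi^-_\mu)\}=h_j(\xi^u_\mu)-h_j(\xi_\mu^{-u}).$$

Since $Eh_j(\xi_\mu)=0$ for $j\ge1$, the right side of (3) equals

$$E\Big[\hat\chi(S)\prod_{\mu\in S}\{h_{r_\mu}(\xi_\mu^+)-h_{r_\mu}(\xi_\mu^-)\}\Big],\qquad S=\{\mu:r_\mu\ge1\}.$$

The largest of these products is $O_\prec(1)$, and each $S$ comes from at most $r^r$ tuples. Sum over tuples and use (4), noting that $E_u\chi$ has expectation $P(\xi\in E)$. ∎

From now on $l$ is coordinate number $0$, and tuples may contain $0$. Put $\sigma_0=1$ and, for $z=(x,l)$,

$$|z|_\sigma=\max_{0\le\lambda\le N}\frac{|z_\lambda|}{\sigma_\lambda},\qquad\kappa_\lambda=\frac1{\sqrt n\,\sigma_\lambda}\le n^{-\delta_0},\qquad\kappa_{\boldsymbol\lambda}=\max_j\kappa_{\lambda_j}.$$

Call a function $f$ *$d$-regular of size $A$* if for every $r\ge0$ there is a $C$ such that

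$$\sum_{|\boldsymbol\lambda|=r}d^{\boldsymbol\lambda}|\partial_{\boldsymbol\lambda}f(z)|\prec A(1+|z|_\sigma)^C\qquad\text{uniformly in }z.$$

Measures act on functions by $\nu f(z)=\int f(z+z')\,\nu(dz')$. These operators commute with each other and with derivatives. We use three immediate rules.

- **(R1)** A probability measure under which $|z|_\sigma\prec1$ preserves $d$-regularity and size.
- **(R2)** An operator $\sum c_{\boldsymbol\lambda}\partial_{\boldsymbol\lambda}$ of bounded order with constant coefficients $c_{\boldsymbol\lambda}\prec\varepsilon d^{\boldsymbol\lambda}$ multiplies the size by $\varepsilon$.
- **(R3)** If $|Z|_\sigma\prec1$ and $Z_\lambda\prec\varepsilon d_\lambda$, then the law of $Z$ minus its Taylor operator of degree $R$ multiplies the size by $\varepsilon^{R+1}$.

**Lemma 2.** *(i) Let $0<d_\lambda\le2\sigma_\lambda$ for $\lambda\ge1$, and $d_0=\min_{\lambda\ge1}d_\lambda/\sigma_\lambda$. Then $f_d(x,l)=P(x+d\xi\in e^lK)$ is $d$-regular of size $1$.*

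*(ii) The function $\Phi$ is $\sigma$-regular of size $1$, and for each $r\ge1$,*

$$\sum_{|\boldsymbol\lambda|=r}\kappa_{\boldsymbol\lambda}\sigma^{\boldsymbol\lambda}|\partial_{\boldsymbol\lambda}\Phi(z)|\prec\frac{(1+|z|_\sigma)^r}{\sqrt n},\qquad\sum_{|\boldsymbol\lambda|=r}\kappa_{\boldsymbol\lambda}^2\sigma^{\boldsymbol\lambda}|\partial_{\boldsymbol\lambda}\Phi(z)|\prec e_n(1+|z|_\sigma)^r.\tag{5}$$

**Proof.** (i) Lemma 1 covers derivatives in $x$. Changing variables from $e^lK$ to $K$ and differentiating the Gaussian density gives

$$\partial_lf_d=-\sum_{\mu\ge1}x_\mu\partial_\mu f_d-\sum_{\mu\ge1}d_\mu^2\partial_\mu^2f_d.$$

Therefore, for $\boldsymbol\lambda$ without zeros, $\partial_l^j\partial_{\boldsymbol\lambda}f_d$ is a linear combination, with bounded coefficients, of the sums

$$\sum_{|\boldsymbol\mu|=j_1,\,|\boldsymbol\nu|=j_2}x^{\boldsymbol\mu}(d^{\boldsymbol\nu})^2\,\partial_{\boldsymbol\mu}\partial_{\boldsymbol\nu}^2\partial_{\boldsymbol\lambda}f_d,\qquad j_1+j_2\le j,\tag{6}$$

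which contain only derivatives in $x$. Since $d_0|x_\mu|\le d_\mu|z|_\sigma$ and $d_0\le2$, (i) follows.

(ii) By (C), $\Sigma\succeq\operatorname{diag}(d_\lambda^2)$ with $d=\vartheta\sigma$ for some $\vartheta=n^{-o(1)}\le1$. Thus $\Phi$ is a Gaussian average of $f_d$ of the kind in (R1), and it suffices to prove (5) for $f_d$.

Fix $\kappa\ge2n^{-1/2}$. Let $\xi^\circ$ be $\xi$ with its coordinates in $\Lambda=\{\lambda:\kappa_\lambda\ge\kappa\}$ set to zero. By (A),

$$\max_v|\langle a_v,d(\xi-\xi^\circ)\rangle|\prec\varepsilon_\kappa:=\min(n^{-1/2}\kappa^{-1},\ e_n\kappa^{-2}).$$

Put $E=\{x+d\xi\in e^lK\}$ and $E^\circ=\{x+d\xi^\circ\in e^lK\}$. Nazarov's inequality and (A) give $P(E\triangle E^\circ)\prec\varepsilon_\kappa+n^{-1}$.

If a tuple without zeros meets $\Lambda$, its Hermite polynomial is orthogonal to $1_{E^\circ}$. For such tuples we may replace the indicator in (3) by $1_{E\setminus E^\circ}-1_{E^\circ\setminus E}$. Both events are local in $\xi$. By Lemma 1, the sum of $d^{\boldsymbol\lambda}|\partial_{\boldsymbol\lambda}f_d|$ over these tuples is $O_\prec(\varepsilon_\kappa+n^{-1})$. Every term in (6) retains the factor $\partial_{\boldsymbol\lambda}$, so the bound extends to all tuples meeting $\Lambda$, with the weight $(1+|z|_\sigma)^r$.

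Now split the sums in (5) into the $O(\log n)$ ranges $\kappa\le\kappa_{\boldsymbol\lambda}<2\kappa$. Tuples with $\kappa_{\boldsymbol\lambda}<2n^{-1/2}$ are covered by (i). ∎

**Lemma 3.** *Let $n^{-1+\delta}\le s\le n^{-1+\delta_0}$ for a fixed $\delta>0$. Then*

*(i) $P(U+\sqrt s\,\xi\in e^LK)=\mathcal E+O_\prec(ns\,e_n)$;*

*(ii) $P(U+\sqrt s\,\xi\in E)\prec P(G+\sqrt s\,\xi\in E)+n^{-1}$ for every local set $E$.*

**Proof.** In this proof $Z_i$ includes the coordinate $Z_{i0}=\ell_i$, the matrix $\Sigma_i$ is bordered by zeros, and $\nabla$ includes $\partial_0$. Put $\varepsilon=(ns)^{-1/2}$. By (B), (C) and the Cauchy–Schwarz inequality, the intervals in (C) satisfy, for $0\le\lambda,\mu\le N$,

$$\sum_{i\in I}EZ_{i\lambda}^2\prec\sigma_\lambda(I)^2,\qquad\sum_{i\in I}(\operatorname{Cov}Z_i-\Sigma_i)_{\lambda\mu}\prec n^{-1/2}\sigma_\lambda(I).\tag{7}$$

*Step 1: one block.* Fix such an interval $I$. Let $\mu_I$ be the law of $\sum_{i\in I}Z_i$, let $\mathcal N_I=N(0,\sum_{i\in I}\Sigma_i)$, and let $\Delta_I=\mu_I-\mathcal N_I$. We study these operators on $d$-regular functions, for any $d$ with

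$$s+|I|\sigma_\lambda^2/n\prec d_\lambda^2\qquad(0\le\lambda\le N).\tag{8}$$

The choice $d=\sigma$ is allowed. Under (8), $\sigma_\lambda(I)\prec d_\lambda$ and $n^{-1/2}\prec\varepsilon d_\lambda$.

We join $\mathcal N_I$ to $\mu_I$ by probability measures $\nu_t$, $-1\le t\le1$. On $[-1,0]$, the measure $\nu_t$ is centered Gaussian, and its covariance moves linearly from $\sum_I\Sigma_i$ to $\sum_I\operatorname{Cov}Z_i$. There

$$\nu_t'=D_t\nu_t,\qquad D_t=\tfrac12\sum_{i\in I}\langle\operatorname{Cov}Z_i-\Sigma_i,\nabla^2\rangle.$$

On $[0,1]$, put $\nu_t=\prod_{i\in I}m_{it}$ with $m_{it}=t\mu_i+(1-t)g_i$, where $\mu_i$ is the law of $Z_i$ and $g_i=N(0,\operatorname{Cov}Z_i)$. There

$$\nu_t'=\sum_{i\in I}(\mu_i-g_i)\prod_{i'\ne i}m_{i't}.$$

By (2) and (7), all these probability measures satisfy (R1). In the $i$th term insert the identity

$$1=\sum_{j<R}(1-m_{it})^j\,m_{it}+(1-m_{it})^R.$$

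Then replace each measure in $(\mu_i-g_i)\sum_{j<R}(1-m_{it})^j$ by its Taylor operator of degree $R$. By (R2) and (R3), this gives $\nu_t'=D_t\nu_t$ up to an operator that multiplies sizes by $n\varepsilon^R$. Fix $R$ so large that $n\varepsilon^R\le n^{-1}$.

Here $D_t$ is a differential operator of bounded order with constant coefficients. Because $\mu_i$ and $g_i$ share two moments, its lowest part is $\frac16\sum_I\langle EZ_i^{\otimes3},\nabla^3\rangle$. To bound a coefficient of order $r\ge3$, bound all factors but the first two by $O_\prec(n^{-1/2})$, and use Cauchy–Schwarz and (7). This gives

$$c_{\boldsymbol\lambda}\prec\sigma_{\lambda_1}(I)\,\sigma_{\lambda_2}(I)\,n^{-(r-2)/2}.$$

On both parts of the path, the coefficients of $D_t$ are therefore $O_\prec(\varepsilon d^{\boldsymbol\lambda})$ and $O_\prec(\kappa_{\boldsymbol\lambda}\sigma^{\boldsymbol\lambda})$. Those of order at least four are $O_\prec(\kappa_{\boldsymbol\lambda}^2\sigma^{\boldsymbol\lambda})$. Integrating the equation for $\nu_t$ once gives (a) below, and iterating the integral equation $R$ times gives (b).

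(a) $\Delta_I$ multiplies sizes by $\varepsilon$.

(b) $\Delta_I=\mathcal D_I\mathcal N_I$ up to an operator that multiplies sizes by $n^{-1}$, where $\mathcal D_I=\sum_{j=1}^R(\int_{-1}^1D_t\,dt)^j/j!$.

The coefficients of $\mathcal D_I$ are $O_\prec(\kappa_{\boldsymbol\lambda}\sigma^{\boldsymbol\lambda})$. Up to coefficients $O_\prec(\kappa^2_{\boldsymbol\lambda}\sigma^{\boldsymbol\lambda})$, it equals

$$\sum_{i\in I}\Big\{\tfrac12\langle\operatorname{Cov}Z_i-\Sigma_i,\nabla^2\rangle+\tfrac16\langle EZ_i^{\otimes3},\nabla^3\rangle\Big\}.\tag{9}$$

*Step 2: all blocks.* Split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_Q$ with $|I_j|\asymp2^jns$, so that $Q\asymp\log n$. From here on $\mu_j,\mathcal N_j,\Delta_j,\mathcal D_j$ refer to the block $I_j$, and $\mathcal N_0$ is the law of $\sqrt s\,\xi$.

Expand $\prod_j(\mathcal N_j+\Delta_j)$, and group the subsets $S\subset\{1,\dots,Q\}$ with at least $R$ elements by their $R$ smallest elements. This gives

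$$\prod_j\mu_j=\sum_{|S|<R}\ \prod_{j\in S}\Delta_j\prod_{j\notin S}\mathcal N_j\ +\sum_{|S|=R}\ \prod_{j\in S}\Delta_j\prod_{\substack{j\notin S\\ j<\max S}}\mathcal N_j\prod_{j>\max S}\mu_j.\tag{10}$$

There are $n^{o(1)}$ terms. Apply (10) to $\mathcal N_0\chi$ and evaluate at the origin, where $\chi(x,l)$ is $1\{x\in e^lK\}$ for (i) and $1_E(x)$ for (ii).

Consider a term of the second sum, with $j^*=\max S$. Either $j^*=R$, so that $|I_{j^*}|=O(ns)$, or one of the $R$ blocks preceding $j^*$ lies outside $S$. In both cases the Gaussian factors, including $\mathcal N_0$, have covariance in $x$ at least $\operatorname{diag}(d_\lambda^2)$, where

$$d_\lambda^2=n^{-o(1)}(s+|I_{j^*}|\sigma_\lambda^2/n).$$

With $d_0$ as in Lemma 2, condition (8) holds for every block in $S$. By Lemmas 1 and 2, the Gaussian factors turn $\chi$ into a $d$-regular function of size $1$. By (a), the term is $O_\prec(\varepsilon^R)=O_\prec(n^{-1})$.

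In a term of the first sum, one of the last $R$ blocks lies outside $S$. The Gaussian factors therefore turn $\chi$ into a $\sigma$-regular function of size $1$. By (b), the probability under study equals

$$\sum_{|S|<R}\Big(\prod_{j\in S}\mathcal D_j\Big)\mathcal N_0\mathcal N_1\cdots\mathcal N_Q\,\chi(0)+O_\prec(n^{-1}).\tag{11}$$

The operators here have coefficients $O_\prec(\sigma^{\boldsymbol\lambda})$. Part (ii) follows by applying Lemma 1 with $d=\vartheta\sigma$ and averaging over the rest of the Gaussian vector.

For (i), note that $\mathcal N_1\cdots\mathcal N_Q\chi=\Phi$. By (5), the terms of (11) with $|S|\ge2$ are $O_\prec(e_n)$, and so is the cost of replacing each remaining $\mathcal D_j$ by (9). By the heat equation, (5) and the identity $s=ns\,\kappa_\lambda^2\sigma_\lambda^2$, deleting $\mathcal N_0$ costs $O_\prec(ns\,e_n)$. Finally,

$$\operatorname{Var}L\prec n^{-1},\qquad\sum_iE|Z_{i\lambda}Z_{i\mu}\ell_i|\prec\sigma_\mu/n\le\kappa_\lambda^2\sigma_\lambda\sigma_\mu.$$

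So the term in $\partial_0^2$, and the third-order terms containing $\partial_0$, are $O_\prec(e_n)$. What remains is $\mathcal E$. ∎

To describe near ties, put $\bar a_v=a_v/|a_v|$ and

$$\varphi_v(x)=\frac{\langle a_v,x\rangle-y_v}{|a_v|},\qquad M(x)=\max_v\varphi_v(x).$$

By (A), both $|a_v|$ and $1/|a_v|$ are $O_\prec(1)$. Let $v(x)$ be the smallest maximizing index. For $\eta>0$ define

$$\mathcal A_\eta(x)=\{v:\varphi_v(x)-\varphi_{v'}(x)\ge-\eta|\bar a_v-\bar a_{v'}|\text{ for all }v'\},$$

$$\Psi_\eta(x)=1\{|M(x)|\le\eta\}\ \operatorname{diam}\{\bar a_v:v\in\mathcal A_\eta(x)\}.$$

Note that $v(x)\in\mathcal A_\eta(x)$. Each set $\{\Psi_\eta>y\}$ is local, since the condition on the diameter is an OR, over pairs of facets, of an AND of sparse linear inequalities.

Call a vector $h$ *$\eta$-small* if $|\langle\bar a_v,h\rangle|\le\eta$ and $|\langle\bar a_v-\bar a_{v'},h\rangle|\le\eta|\bar a_v-\bar a_{v'}|$ for all $v,v'$. By sparsity, every $h$ is $n^{o(1)}\max_\lambda|h_\lambda|$-small. From the definitions,

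$$\Psi_{\eta'}(x)\le\Psi_{\eta'+\eta}(x+h)\qquad\text{if }h\text{ is }\eta\text{-small}.\tag{12}$$

**Lemma 4.** *If $\eta\le n^{-1/4}$ and $\eta\le\min_\lambda\sigma_\lambda$, then $E\Psi_\eta(G)\prec n\eta^2e_n$.*

**Proof.** We first show that, for an absolute constant $c>0$ and all $x$,

$$c\,\Psi_\eta(x)\le P\{\varphi_{v(x)}(x+\eta\xi)\le0<M(x+\eta\xi)\}.\tag{13}$$

Suppose $\Psi_\eta(x)>0$. Choose $v\in\mathcal A_\eta(x)$ with $\rho=|\bar a_v-\bar a_{v(x)}|\ge\Psi_\eta(x)/2$, and put

$$\Gamma_\pm=(\varphi_v\pm\varphi_{v(x)})(x+\eta\xi)/(2\eta).$$

These Gaussian variables are independent, because both normals are unit vectors. The mean of $\Gamma_+$ lies in $[-2,2]$ and its variance is $1-\rho^2/4$. The mean of $\Gamma_-$ is at least $-\rho/2$ and its variance is $\rho^2/4$.

It follows that $P(\Gamma_->3\rho)\ge P(\xi_1>7)$. Also $P(|\Gamma_+|\le3\rho)\ge c\rho$. Indeed, for $\rho\le1$ the density of $\Gamma_+$ is bounded below on $[-3,3]$, and for $\rho>1$ it suffices that $|\Gamma_+-E\Gamma_+|\le1$. The event $|\Gamma_+|<\Gamma_-$ implies the event in (13), which proves that inequality.

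Averaging (13) over $x=G$ gives

$$c\,E\Psi_\eta(G)\le P\{M(G)+\eta\xi_1\le0\}-P(G+\eta\xi\in K).$$

By the heat equation and (5), the last probability is $\Phi(0,0)+O_\prec(n\eta^2e_n)$.

The distribution function $F$ of $M(G)$ is log-concave by Prékopa's theorem, since $M$ is convex. Its Lipschitz constant is $O_\prec(1)$ by Nazarov's inequality, and $1\prec F(0)=\Phi(0,0)$. Hence $F(y)\le F(0)e^{Ay}$ for all $y$, with $A\prec1$. The first probability is thus at most $F(0)e^{A^2\eta^2/2}=\Phi(0,0)+O_\prec(\eta^2)$. Since $ne_n\ge1$, the lemma follows. ∎

**Proof of Theorem 2.** Fix a positive rational $\delta<\min(\delta_0,1/8)$ and put

$$m=\lceil n^\delta\rceil,\qquad s=m^{1/4}/n,\qquad\eta=m/\sqrt n.$$

As $\delta$ is arbitrary, it suffices to obtain the error $O_\prec(m^3e_n)$.

We may assume that $\ell_i=0$ for $i\le m$. Indeed, deleting these terms changes $L$ by at most $m^2e_n$ w.o.p. and changes $\mathcal E$ by $O_\prec(m/n)$. The sets $e^lK$ increase with $l$, and by Lemma 2, replacing $K$ by $e^{\pm m^2e_n}K$ changes $\mathcal E$ and $\Phi(0,0)$ by $O_\prec(m^2e_n)$.

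Let $Y=\sum_{i\le m}Z_i$ and $W=e^{-L}(U-Y)$, so that $Y$ is independent of $(W,L)$. Fix an integer $R\ge4/\delta$. For $0\le j\le R$ put $h_j=e^{-L}(Y+\sqrt{js}\,\xi)$ and

$$P_j=P\{M(W+h_j)\le0\},\qquad Q_j=P\{\varphi_{v(W)}(W+h_j)\le0\}.$$

We want $P_0$, and Lemma 3(i) gives $P_j=\mathcal E+O_\prec(me_n)$ for $j\ge1$. Put $w_j=(-1)^{j+1}\binom Rj$, so that $\sum_{j=1}^Rw_j=1$. It is enough to show that

$$Q_0-\sum_{j=1}^Rw_jQ_j\prec e_n\qquad\text{and}\qquad Q_j-P_j\prec m^3e_n\quad(0\le j\le R).\tag{14}$$

Let $F_{vj}$ be the distribution function of $\langle a_v,Y+\sqrt{js}\,\xi\rangle$. The function $\sum_{j\ge1}w_jF_{vj}$ has derivative $O_\prec(\sqrt n)$. Its Fourier–Stieltjes transform differs from that of $F_{v0}$ by

$$\hat F_{v0}(\tau)\,(1-e^{-s|a_v|^2\tau^2/2})^R.$$

Apply Esseen's inequality with $A=\sqrt n/e_n$. The range $|\tau|\le\sqrt n\,m^{-1/4}$ contributes $O_\prec(m^{-R/4})$, and the rest of the integral is negligible by (D). Hence

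$$\sup\Big|F_{v0}-\sum_{j\ge1}w_jF_{vj}\Big|\prec e_n.\tag{15}$$

Given $(W,L)$, the event defining $Q_j$ has probability $F_{vj}(y)$, where $v$ and $y$ do not depend on $j$. So (15) proves the first bound in (14). It also shows that $F_{v0}$, and hence each $F_{vj}$, gives mass $O_\prec(\sqrt n\,x+e_n)$ to any interval of length $x$.

For the second bound, note that

$$Q_j-P_j=P\{\varphi_{v(W)}(W+h_j)\le0<M(W+h_j)\}.$$

By (2), $L\prec n^{-1/2}$, $U_\lambda\prec1$ and $Y_\lambda\prec\sqrt{m/n}$. So, w.o.p., $|L|\le1$ and the vectors $h_j$, $\sqrt s\,\xi$ and $U+\sqrt s\,\xi-W$ are $\eta$-small.

When $h_j$ is $\eta$-small, the event above forces $|M(W)|\le\eta$. Moreover $v'=v(W+h_j)$ belongs to $\mathcal A_\eta(W)$, and

$$M(W+h_j)\le\varphi_{v(W)}(W+h_j)+\eta|\bar a_{v'}-\bar a_{v(W)}|.$$

The event therefore implies $-\eta\Psi_\eta(W)<\varphi_{v(W)}(W+h_j)\le0$. Conditioning on $(W,L)$ and using the bound for intervals, we get

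$$Q_j-P_j\prec m\,E\Psi_\eta(W)+e_n.$$

Now use (12), then Lemma 3(ii) on the level sets of $\Psi_{2\eta}$, then (12) again and Lemma 4:

$$E\Psi_\eta(W)\prec E\Psi_{2\eta}(U+\sqrt s\,\xi)+n^{-1}\prec E\Psi_{2\eta}(G+\sqrt s\,\xi)+n^{-1}\prec E\Psi_{3\eta}(G)+n^{-1}\prec m^2e_n.$$

This proves (14). ∎

### A.2. Proof of Theorem 3

We allow arbitrary sequences of sets $V$ and of levels in the compact set, which gives uniformity. We may assume $\alpha\le H/2$, since lowering $\alpha$ to $H/2$ preserves (I2) and $\gamma$.

It also suffices to treat the complete null hypothesis. On the set $V_0\subset V$ of true hypotheses, $S_n$ and $\tilde r$ depend only on the errors, and the threshold computed from $V$ is at least the one computed from $V_0$.

*Step 1: wavelet coordinates.* Fix $\delta_0>0$ with $3\delta_0<\gamma-1/2$. Let $J$ be the largest integer with $2^{J(H-\alpha)}\le n^{1/2-\delta_0}$. Put $e_n=n^{\delta_0}2^{-JH}$, so that $n^{-\gamma}\le e_n=O(n^{-\gamma+3\delta_0})$. For $\lambda$ of level $j$, define

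$$\theta_{i\lambda}=2^{j(\alpha+g/2)}\langle\epsilon_i,\psi_\lambda\rangle,\qquad a_{t\lambda}=2^{-j(\alpha+g/2)}\psi_\lambda(t),\qquad\sigma_\lambda=2^{-j(H-\alpha)}.$$

The vectors $\theta_i,a_t\in\mathbb R^N$ collect the levels $j\le J$. By (W2), (I2) and (I3),

$$\|\theta_{i\lambda}\|_q\le C_q,\qquad\|\theta_{i\lambda}\|_2\le C_{H'}2^{-j(H'-\alpha)}\quad(H'<H).\tag{16}$$

For the second bound, apply (W2) to $t\mapsto E[Z\epsilon_i(t)]$ with $\|Z\|_2=1$. In particular, $\|\theta_{i\lambda}\|_2\prec\sigma_\lambda$ and $\|\theta_{i\lambda}\theta_{i\mu}\|_2\prec\sigma_\lambda$ for levels up to $J$.

We also have

$$\operatorname{Cov}\theta_i\succeq c\operatorname{diag}(\sigma_\lambda^2).\tag{17}$$

To see this, let $f_\pm=\sum_\lambda x_\lambda2^{\pm j(H+g/2)}\psi_\lambda$, so that $\sum_\lambda x_\lambda\theta_{i\lambda}/\sigma_\lambda=\langle\epsilon_i,f_+\rangle$. By (I4), its variance is at least $c\operatorname{Var}\langle\zeta_H,f_+\rangle$. This is a constant times the squared Sobolev norm of $f_+1_T$ of order $-H-g/2$. By duality and (W3), it is at least $c\langle f_+,f_-\rangle^2/|x|^2=c|x|^2$.

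Given the signs, both $S_n$ and $S_n^*$ have the form $\sum_iw_i\epsilon_i$. For $S^*_n$, the vector $w$ is $(I-\Pi)(c_ib_i)_i$. In both cases $|w|\le1$ and, by (I1), $\max_i|w_i|\prec n^{-1/2}$. By (W1), (16) and Rosenthal's inequality, the supremum of the part of this sum above level $J$ has $L^q$ norm at most

$$C\sum_{j>J}2^{jg/q}\Big(2^{-jH'}+2^{-j\alpha}n^{1/q}\max_i|w_i|\Big).$$

Since $q$ and $H'<H$ are arbitrary and $n^{-1/2}\le2^{-J(H-\alpha)}$, that supremum is $O_\prec(2^{-JH})$.

Choose an $n^{-C}$-net $V'\subset V$ of polynomial size, with $C$ large. Put $\mathcal M(x)=\max_{t\in V'}|\langle a_t,x\rangle|$, without the absolute value in the one-sided case. Define

$$U=\sum_ib_i\theta_i,\qquad U^*=\sum_ic_ib_i\tilde\theta_i,\qquad\tilde\theta_i=\theta_i-\sum_{i'}\Pi_{ii'}\theta_{i'}.$$

The preceding estimate and the Lipschitz bound in (W1) show that, w.o.p.,

$$|F_n-\mathcal M(U)|\le e_n,\qquad P^*\{|F_n^*-\mathcal M(U^*)|>e_n\}\le n^{-1},\tag{18}$$

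where $P^*$ is probability given the data.

Let $\Sigma_i=b_i^2\operatorname{Cov}\theta_i$. Let $u_0$ be the $(1-\alpha_0)$-quantile of $\mathcal M(G)$, and let $K=\{\mathcal M\le u_0\}$. Condition (A) holds. Indeed, $a_t$ has $O(\log n)$ nonzero entries, and $\sum_\lambda a_{t\lambda}^2\sigma_\lambda^2\ge c$ because level $j_0$ reproduces constants. Also $|a_{t\lambda}|\le C2^{-j\alpha}$, and

$$2^{-j\alpha}/\sigma_\lambda=2^{j(H-2\alpha)}\le2^{J(H-2\alpha)}\le n2^{-JH}\le ne_n.$$

By (17) and $\alpha_0<1/2$, we have $c\le u_0\prec1$. Moreover $\Phi(0,0)=1-\alpha_0$.

The distribution function of $\mathcal M(G)$ is log-concave, and it reaches $1-\alpha_0/2$ at a point that is $O_\prec(1)$. Comparing the slope of its logarithm at $u_0$ with the chord to that point gives

$$1\prec\dot\Phi:=\partial_l\Phi(0,0).$$

*Step 2: conditions (B)–(D).* Call $i$ *good* if $b_i^2\ge1/(2n)$. By (I1) there are $n^{1-o(1)}$ good indices. Relabel the subjects so that these are evenly spread. Then every interval $I$ contains at least $n^{-o(1)}|I|-1$ of them. By (16) and (17), the vectors $Z_i=b_i\theta_i$ satisfy (C) and the parts of (B) that do not involve $\ell_i$.

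For the bootstrap, write $\Pi_{ii'}=\langle o_i,o_{i'}\rangle$, where $o_i\in\mathbb R^{k-1}$ and $|o_i|\prec n^{-1/2}$. By (2),

$$\sum_io_i\theta_{i\lambda}\prec\sigma_\lambda,\qquad\sum_{i\in I}b_i^2o_i\theta_{i\lambda}\prec\frac{\sigma_\lambda}n,\qquad\sum_{i\in I}b_i^2(\theta_{i\lambda}\theta_{i\mu}-E\theta_{i\lambda}\theta_{i\mu})\prec\frac{\sigma_\lambda(I)}{\sqrt n}.$$

The first two bounds give $\tilde\theta_{i\lambda}\prec1$ and

$$\sum_{i\in I}b_i^2(\tilde\theta_{i\lambda}\tilde\theta_{i\mu}-\theta_{i\lambda}\theta_{i\mu})\prec\sigma_\lambda\sigma_\mu/n.\tag{19}$$

Thus, w.o.p., the vectors $Z_i^*=c_ib_i\tilde\theta_i$ satisfy (B) and (C) given the data, with the same $\Sigma_i$ and with $\ell_i=0$.

To check (D), let $\phi_{it}$ be the characteristic function of $\langle a_t,\theta_i\rangle$. Since $\|\epsilon_i(t)-\langle a_t,\theta_i\rangle\|_2\prec2^{-JH}$, condition (I5) gives $|\phi_{it}(\tau)|\le1-c/2$ for $1\le|\tau|\le n^{\delta_0/2}/e_n$. The inequality $1-|\phi(2\tau)|^2\le4\{1-|\phi(\tau)|^2\}$ then yields

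$$1-|\phi_{it}(\tau)|\ge c\min(1,\tau^2),\qquad|\tau|\le n^{\delta_0/2}/e_n.$$

For $m$ and $\tau$ as in (D), each good index has $\tau^2b_i^2\ge m^{-1/2}/2$. Hence $\prod_{i\le m}|\phi_{it}(\tau b_i)|\le\exp(-m^{1/3})$ for large $n$. This is (D) for the $Z_i$.

The corresponding conditional characteristic function for the $Z_i^*$ is

$$\prod_{i\le m}\cos\big\{\tau b_i(\langle a_t,\theta_i\rangle-\langle o_i,w\rangle)\big\},$$

evaluated at a random $w\in\mathbb R^{k-1}$ with $|w|\le n$ w.o.p. For fixed $(t,\tau,w)$, the square of this product has expectation at most

$$\prod_{i\le m}\tfrac12\{1+|\phi_{it}(2\tau b_i)|\}\le\exp(-m^{1/3}).$$

The product has a polynomial Lipschitz constant in $(\tau,w)$, w.o.p. Markov's inequality and a union bound over $V'$ and a polynomial grid now show that it is uniformly at most $n^{-A}$ w.o.p., for each $A$.

A diagonal argument gives a single event of overwhelming probability on which all the conditional hypotheses hold with nonrandom bounds. Theorem 2 applies along every sequence of data in these events, and hence uniformly on them.

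*Step 3: the bootstrap threshold.* Define

$$\ell_i=-\frac{b_i^2}{2\dot\Phi}\big\langle\theta_i\theta_i^T-E\theta_i\theta_i^T,\ \nabla^2\Phi(0,0)\big\rangle,\qquad L=\sum_i\ell_i.$$

Since $1=\sqrt n\,\kappa_\mu\sigma_\mu$, the bounds (5) give

$$\sum_{\lambda,\mu}|\partial_\lambda\partial_\mu\Phi(0,0)|\prec ne_n,\qquad\sum_{\lambda,\mu}\sigma_\lambda|\partial_\lambda\partial_\mu\Phi(0,0)|\prec1.$$

Thus $\ell_i\prec e_n$ and $\|\ell_i\|_2\prec1/n$, as (B) requires, and $L\prec n^{-1/2}$.

Apply Theorem 2 conditionally to the $Z_i^*$ and the set $e^lK$. The third moments vanish. Writing $\hat\Sigma=\sum_ib_i^2\tilde\theta_i\tilde\theta_i^T$, we obtain, w.o.p. and uniformly in $|l|\le n^{-1/4}$,

$$\begin{aligned}P^*(U^*\in e^lK)&=\Phi(0,l)+\tfrac12\langle\hat\Sigma-\Sigma,\nabla^2\Phi(0,l)\rangle+O_\prec(e_n)\\&=1-\alpha_0+\dot\Phi\,(l-L)+O_\prec(e_n+l^2).\end{aligned}$$

The second line uses (19) and Lemma 2. In particular, $(\hat\Sigma-\Sigma)_{\lambda\mu}\prec\kappa_\mu\sigma_\lambda\sigma_\mu$, so by (5) the covariance term has $l$-derivative $O_\prec(n^{-1/2})$. Taking $l=L\pm n^{o(1)}e_n$ and using (18), we conclude that, w.o.p.,

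$$\hat u=u_0\exp\{L+O_\prec(e_n)\}.\tag{20}$$

*Step 4: the level.* Let $x$ be nonrandom with $|x|\le n^{-1/2}$. By (18) and (20), the event $F_n+x\le\hat u$ lies w.o.p. between the two events $U\in e^{L+l_\pm}K$, where $l_\pm=-x/u_0\pm n^{o(1)}e_n$ are nonrandom.

Apply Theorem 2 to $(b_i\theta_i,\ell_i)$ and the sets $e^{l_\pm}K$. Now $\operatorname{Cov}U=\Sigma$, and by Lemma 2 the other correction terms have $l$-derivative $O_\prec(n^{-1/2})$. Hence

$$P(F_n+x>\hat u)=\alpha_0+D_nx-B_n+O_\prec(e_n),\qquad1\prec D_n:=\dot\Phi/u_0,\tag{21}$$

where

$$B_n=\sum_ib_i\langle E\ell_i\theta_i,\nabla\partial_l\Phi(0,0)\rangle+\tfrac16\sum_ib_i^3\langle E\theta_i^{\otimes3},\nabla^3\Phi(0,0)\rangle.$$

In the two-sided case $\Phi$ is even in its first argument, so $B_n=0$. Taking $x=0$ and $\delta_0$ small proves (i).

For identically distributed errors, $B_n$ is $\sum_ib_i^3$ times a factor that is $O_\prec(1)$. This follows from Lemma 2 and the bounds

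$$E|\ell_i\theta_{i\lambda}|\prec b_i^2\sigma_\lambda,\qquad E|\theta_{i\lambda}\theta_{i\mu}\theta_{i\nu}|\prec\sigma_\lambda\sigma_\mu=\sqrt n\,\kappa_\nu\sigma_\lambda\sigma_\mu\sigma_\nu.$$

This proves (ii). ∎

### A.3. Proof of Theorem 4

Here $1/2<\gamma<1$. For $n\ge3$ put

$$\omega_n=(\sqrt n\log n)^{-1/(H-\alpha)},\qquad h_n=n^{-1/2}\omega_n^\alpha=\omega_n^H\log n=n^{-\gamma}(\log n)^{1-2\gamma}.$$

Define a rare ripple by

$$R^{(n)}(t)=\Big(\chi^{(n)}-\frac1{2n}\Big)\,\omega_n^\alpha\cos(t_1/\omega_n),$$

where $t_1$ is the first coordinate of $t$ and $\chi^{(n)}$ is Bernoulli with mean $1/(2n)$. The error law is that of

$$\epsilon=\zeta_H+\sum_{j\ge1}R^{(n_j)},$$

with independent terms. The integers $n_j$ are chosen below and satisfy $n_{j+1}\ge n_j^3$.

*The conditions hold.* We have $\|R^{(n)}\|_{C^\alpha}\le C(\chi^{(n)}+1/n)$, and $\sum_j\chi^{(n_j)}$ has all moments. This gives (I2). For $H'<H$,

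$$\|R^{(n)}(t)-R^{(n)}(t')\|_2\le2h_n\min(1,|t-t'|/\omega_n)\le2\omega_n^{H-H'}(\log n)\,|t-t'|^{H'}.$$

These constants are summable along $(n_j)$, which gives (I3). Conditions (I4) and (I5) are inherited from $\zeta_H$.

*The choice of $n_j$.* Suppose $n_1,\dots,n_{j-1}$ have been chosen, and consider a large sample size $n=n_j$. Let $S^\circ$, $F^\circ$ and $\hat u^\circ$ be the process, the statistic and the threshold computed from the parts $\zeta_H+\sum_{j'<j}R^{(n_{j'})}$ of the errors, with the threshold taken at level $\alpha_0-1/n$.

The law of these parts is fixed and satisfies (I2) with exponent $H/2$. Fix a positive $\delta<1-\gamma$. By (21),

$$P(F^\circ+x>\hat u^\circ)=\alpha_0+D_nx+O(n^{-1+\delta}),\qquad|x|\le n^{-1/2},\qquad D_n\ge n^{-o(1)}.\tag{22}$$

With probability at least $1-1/n$, the oscillation of $S^\circ$ over distances up to $2\pi\omega_n$ is $O(\omega_n^H\sqrt{\log n})=o(h_n)$. For the Gaussian part this follows from Dudley's bound and Gaussian concentration. For the finitely many earlier ripples it follows from Hoeffding's inequality.

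With probability at least $1-1/n$, no subject carries a later ripple, meaning that all its Bernoulli variables with index above $j$ vanish. The centering terms of those ripples then change $S_n$ and $S_n^*$ by at most $1/n$. This holds whatever the later $n_{j'}$ are.

Let $\chi_i$ be subject $i$'s copy of $\chi^{(n)}$ and let $N_n=\sum_i\chi_i$. The current ripple adds $(N_n-\frac12)h_n\cos(t_1/\omega_n)$ to $S^\circ$. Within distance $2\pi\omega_n$ of a maximizer of $|S^\circ|$, the cosine takes both values $\pm1$ in $T$. On the two events above, therefore,

$$F_n\ge F^\circ+|N_n-\tfrac12|\,h_n-o(h_n).$$

To the bootstrap process, the current ripple adds at most $h_n\{N_n+|\sum_ic_i|/(2n)\}$ in absolute value. Since $P(|\sum_ic_i|>\sqrt n\log n)\le1/n$, it follows that

$$\hat u\le\hat u^\circ+N_nh_n+o(h_n).$$

The terms $o(h_n)$ in both displays are nonrandom.

The difference $|N_n-\frac12|-N_n$ equals $\frac12$ if $N_n=0$ and $-\frac12$ otherwise. Moreover, $N_n$ is independent of $(F^\circ,\hat u^\circ)$, and $P(N_n=0)\to e^{-1/2}>\frac12$. By (22),

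$$P(F_n>\hat u)\ge\alpha_0+D_nh_n\big\{e^{-1/2}-\tfrac12-o(1)\big\}-O(n^{-1+\delta}).$$

The right side exceeds $\alpha_0+n^{-\gamma-1/j}$ when $n=n_j$ is large enough. Choosing the $n_j$ successively in this way proves the theorem. ∎

**Remark 5.** Condition (I4) cannot simply be dropped from Theorem 3. Take $\epsilon(t)=Z+(\chi^{(n)}-1/(2n))\cos(2\pi t_1)$, where $Z$ is an independent standard normal variable. These errors have analytic paths and satisfy (I2), (I3) and (I5) uniformly in $n$, for all $\alpha$ and $H$. The argument above, with $h_n=n^{-1/2}$ and with (22) applied to a single Gaussian voxel, gives a FWER of at least $\alpha_0+n^{-1/2-o(1)}$.

## References

[1] H. Zhu, J.G. Ibrahim, N. Tang, D.B. Rowe, X. Hao, R. Bansal, B.S. Peterson, A statistical analysis of brain morphology using wild bootstrapping, IEEE Trans. Med. Imaging 26 (2007) 954–966.

[2] C. Chang, R.T. Ogden, Bootstrapping sums of independent but not identically distributed continuous processes with applications to functional data, J. Multivariate Anal. 100 (2009) 1291–1303.

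[3] M.R. Kosorok, Bootstraps of sums of independent but not identically distributed stochastic processes, J. Multivariate Anal. 84 (2003) 299–318.

[4] P. Hall, The Bootstrap and Edgeworth Expansion, Springer, 1992.

[5] V. Bentkus, F. Götze, Optimal rates of convergence in the CLT for quadratic forms, Ann. Probab. 24 (1996) 466–490.

[6] R. Keener, Improving Brownian approximations for boundary crossing problems, Bernoulli 19 (2013); arXiv:1301.7625.

[7] V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike, Improved central limit theorem and bootstrap approximations in high dimensions, Ann. Statist. 50 (2022) 2562–2586.

[8] V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike, Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, arXiv:2611.21474 (2026).

[9] M.E. Lopes, Z. Lin, H.-G. Müller, Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data, Ann. Statist. 48 (2020) 1214–1229.

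[10] Y. Koike, High-dimensional bootstrap and asymptotic expansion, arXiv:2404.05006 (version of 2026).

[11] High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums, arXiv:2612.33613.

[12] Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments, arXiv:2612.50355.

[13] J. Håstad, Almost optimal lower bounds for small depth circuits, in: Proc. 18th ACM Symposium on Theory of Computing, 1986, pp. 6–20.

[14] N. Linial, Y. Mansour, N. Nisan, Constant depth circuits, Fourier transform, and learnability, J. ACM 40 (1993) 607–620.

[15] Y. Mansour, An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution, J. Comput. System Sci. 50 (1995) 543–550.

[16] A. Tal, Tight bounds on the Fourier spectrum of AC⁰, in: Proc. 32nd Computational Complexity Conference, 2017.

[17] N.H. Anderson, P. Hall, D.M. Titterington, Edgeworth expansions in very-high-dimensional problems, J. Statist. Plann. Inference 70 (1998) 1–18.

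[18] V. Liang, K. Borovkov, On time-dependent boundary crossing probabilities of diffusion processes as differentiable functionals of the boundary, arXiv:2401.16787 (2024).

[19] H. Bergström, On asymptotic expansions of probability functions, Skand. Aktuarietidskr. 34 (1951) 1–34.

[20] H. Deng, C.-H. Zhang, Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors, Ann. Statist. 48 (2020) 3643–3671.

[21] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[22] V. Chernozhukov, D. Chetverikov, K. Kato, Detailed proof of Nazarov's inequality, arXiv:1711.10696 (2017).

[23] V.V. Petrov, Limit Theorems of Probability Theory, Oxford University Press, 1995.

[24] A. Cohen, I. Daubechies, P. Vial, Wavelets on the interval and fast wavelet transforms, Appl. Comput. Harmon. Anal. 1 (1993) 54–81.

[25] A. Cohen, Numerical Analysis of Wavelet Methods, North-Holland, 2003.

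[26] D. Bolin, Spatial Matérn fields driven by non-Gaussian noise, Scand. J. Stat. 41 (2014) 557–579.
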